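\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title{Which Externalities Guarantee a Pure Equilibrium?\\
A Classification for Data Markets and Network Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study data markets, and more generally finite network games, in which a buyer's utility is an arbitrary private gain plus a sum of local interactions from a given family. An interaction may involve any number of buyers, of finitely many types. We determine exactly which families guarantee a pure Nash equilibrium on every network and for all gains. The types must split into blocks that influence one another in one direction only. Each block must either have strategic complements, apart from degenerate pairs of actions, or have a weighted potential in which some types may act through a scalar index. For finite rational families with arbitrary interaction intensities, a trichotomy follows: finding an equilibrium takes polynomial time, or is PLS-complete, or deciding its existence is NP-complete. We then turn to platforms with at least two sellers and known pairwise externalities. We characterize the bilateral revenue-neutral transaction costs that guarantee a pure equilibrium, and show that each has worst-case welfare regret at least $\lfloor n/2\rfloor$ with $n$ buyers. This matches the $n/2$ bound of Hossain and Chen for even $n$.
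\end{abstract}

\section{Introduction}
A firm that buys data changes the prospects of its competitors. Hossain and Chen \cite{HC} model this as a simultaneous game in a fixed-price market. Each buyer chooses a set of sellers, receives a private net gain, suffers an externality from every other buyer, and pays a transaction cost set by the platform. When the externality between two buyers depends on both of their purchases, a pure Nash equilibrium (PNE) need not exist. They give one transaction cost that restores it, and leave open whether that cost is optimal and what other interventions are possible.

The platform knows neither the buyers' gains nor who will come to the market. What it can shape is the kind of interaction that competing buyers have. It therefore needs interactions that yield an equilibrium for \emph{all} gains and on \emph{all} networks of competitors. Game theory has three classical sources of such guarantees: potential functions, strategic complements, and aggregation through a scalar. Each is a sufficient condition, so none tells a designer what she loses by confining herself to it. This leads us to ask:
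\begin{itemize}
\item Which interactions guarantee a PNE for all networks and gains? Is there a fourth source?
\item How hard is it to find an equilibrium, or to tell whether there is one?
\item Which transaction costs provide the guarantee, and how much welfare must they give up?
\end{itemize}

\subsection{Our contributions}
Section \ref{sec:model} sets up a model with finitely many buyer types, finite action sets, and additive interactions among any number of buyers. It contains polymatrix and graphical games. Section \ref{sec:main} proves our main result (Theorem \ref{thm:main}): in this model there is no fourth source. A family of interactions guarantees a PNE for all networks and gains if and only if it is a one-way hierarchy of blocks, each of which is \emph{monotone} or has an \emph{indexed potential}. The first notion is supermodularity up to degenerate pairs of actions. The second combines weighted potentials with scalar aggregation. Every other family fails for one of two simple reasons, already on unweighted networks.

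Section \ref{sec:complexity} shows that, with arbitrary intensities, each finite rational family is polynomial-time solvable, PLS-complete or NP-complete, and that the case can be recognized in polynomial time. Section \ref{sec:costs} answers the two questions of \cite{HC} for bilateral transaction costs that guarantee a PNE, assuming exactly known externalities and at least two sellers. Up to additively separable terms, such a cost must divide the total externality of each pair by fixed priorities and weights. None has worst-case welfare regret below $\lfloor n/2\rfloor$.

\section{Related Works}
The existence arguments that we use are known. Potentials go back to Rosenthal \cite{Ros} and Monderer and Shapley \cite{MS}, and monotone best responses to Topkis \cite{Top} and Vives \cite{Viv}. Dubey, Haimanko and Zapechelnyuk \cite{DHZ}, Kukushkin \cite{Kuk05} and Jensen \cite{Jen} build potentials from best responses that are monotone in a scalar aggregate, an idea that \cite{Kuk15} also attributes to Huang. Lemma \ref{lem:index} is a finite version of their construction, and multi-affine aggregation appears in \cite{Kuk05}. Our contribution is the converse, that these arguments cover every case.

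The closest converses concern games on resources. Chen, Roughgarden and Valiant \cite{CRV} and Gopalakrishnan, Marden and Wierman \cite{GMW} show that cost sharing rules guaranteeing a PNE are generalized weighted Shapley values. Theorem \ref{thm:rules} is an analogue for transaction costs. Harks and Klimm \cite{HK} and Harks, Klimm and Matuschke \cite{HKM} characterize the admissible costs in weighted congestion games and resource graph games. In these works a counterexample may choose the strategy sets, so a player can be made to act differently in different local games, and the surviving games have potentials. Here a buyer makes one choice that all her interactions see. Counterexamples are thus more constrained, and supermodular and aggregative games survive as well.

Another line of work restricts the network. Jiang and Safari \cite{JS} classify the tractable graph classes of bounded in-degree. Neary \cite{Nea} shows that binary games of strategic substitutes are guaranteed a PNE exactly on bipartite graphs, using an odd cycle on which each player responds to her predecessor. Proposition \ref{prop:bad} builds such a cycle from prescribed interactions. For binary polymatrix games, Cai and Daskalakis \cite{CD} prove PLS-completeness under anti-coordination, and Deligkas et al.\ \cite{DEGNY} give a dichotomy for welfare maximization.

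Lastly, our graph on pairs of actions is inspired by the one Kolmogorov and \v{Z}ivn\'y \cite{KZ} use for valued constraints with arbitrary unary costs. The conditions on its walks are relatives of balance in signed graphs and of Kolmogorov's cycle criterion for reversible Markov chains.

\section{Model}\label{sec:model}
\paragraph{Market Structure:}
There are finitely many buyer \emph{types}, and type $t$ has a finite set $\Gamma_t$ of actions, called \emph{orders}. In a data market, an order is a set of sellers. An \emph{interaction} is a game $f=(f_1,\dots,f_r)$ among $r\ge2$ members of prescribed types, where $f_i$ is the real payoff of member $i$ as a function of all $r$ orders. It records externalities and transaction costs together. A \emph{family} $\F$ is any set of interactions, possibly infinite.

\paragraph{Buyer's Utility:}
An \emph{$\F$-market} has finitely many typed buyers, each with an arbitrary real gain function $g_i$ on her orders, and a finite list of interactions from $\F$. The $m$th interaction $f^m$ is placed on distinct buyers of the right types and has an \emph{intensity} $\omega_m>0$. At a profile $S=(\gamma_1,\dots,\gamma_n)$, buyer $i$ has utility
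\[
u_i(S)=g_i(\gamma_i)+\sum_{m\text{ involving }i}\omega_m f^m_i(S).
\]
The market is \emph{simple} if all intensities are $1$ and no two buyers share more than one interaction. For payoffs of buyer $i$, we write $f_i\simeq f_i'$ if their difference is a function of $\gamma_i$ plus a function of $\gamma_{-i}$.

\paragraph{Game and Solution Concept:}
Buyers choose simultaneously, and a PNE is a profile in which every order is a best response.

\begin{definition}[Stability]
A family $\F$ is \textbf{stable} if every $\F$-market has a PNE.
\end{definition}

Bounding the gains and externalities, as in \cite{HC}, does not change this notion, because all gains and intensities can be scaled down together.

\section{Data Markets Game with Arbitrary Gains}\label{sec:main}
We first describe two ways in which stability can fail, and then show that excluding them forces a rigid structure.

A \emph{switch} of type $t$ is an ordered pair $p=(\gamma,\gamma')$ of distinct orders in $\Gamma_t$. Write $-p=(\gamma',\gamma)$ and $\Delta_ph=h(\gamma')-h(\gamma)$. A \emph{section} is an interaction $f\in\F$ with an ordered pair $(i,j)$ of members and fixed orders for the other members. A section, a switch $p$ of $i$ and a switch $q$ of $j$ form a \emph{link}, with values
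\[
\mu(p,q)=\Delta_p\Delta_qf_i,\qquad \nu(p,q)=\Delta_p\Delta_qf_j .
\]
Thus $\mu$ measures how much $q$ encourages $p$, and $\nu$ is the feedback. The section is suppressed in the notation. Reversing one switch negates both values, and exchanging $i$ and $j$ exchanges them.

\begin{definition}[Influence Graph]
The influence graph of $\F$ has the switches as vertices. Each link with $\mu>0$ gives an arc $q\to p$ of \textbf{ratio} $\nu/\mu$. The ratio of a directed walk is the product of the ratios of its arcs. A walk is \textbf{twisted} if it leads from some $p$ to $-p$.
\end{definition}

Every arc $q\to p$ has a mirror image $-q\to-p$ of the same ratio. By alternating a twisted walk with its mirror image, we can raise its ratio to any odd power.

Our constructions use the following conventions. A \emph{$p$-buyer} is confined to the two orders of $p$ by very negative gains on the others. Her \emph{spin} is $-1$ at the first order and $+1$ at the second, so she is also a $(-p)$-buyer with the opposite spin. Her \emph{incentive} is $2\Delta_pu_i$. To place a link between a $p$-buyer and a $q$-buyer, we use its interaction and fill the other positions with fresh buyers whose required orders are strictly dominant. If the two spins are $s_p,s_q$ and the intensity is $\omega$, this adds $\omega\mu s_q$ and $\omega\nu s_p$ to the respective incentives, up to constants. The gains let us set the constant term of each incentive freely. It is zero unless stated otherwise.

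\begin{prop}\label{prop:bad}
If some arc has negative ratio, or some twisted walk has ratio less than $1$, then there is a simple $\F$-market with no PNE.
\end{prop}
\begin{proof}
A link with $\mu>0>\nu$ gives matching pennies between two buyers. So assume that all ratios are nonnegative, and let $p_0\to\dots\to p_L=-p_0$ have ratio below $1$. We may take $L\ge4$. Let arc $k$ have values $\mu_k,\nu_k$. Choose $r_k>\nu_k/\mu_k$ with $\prod_kr_k<1$, and define $\omega_k$ by $\omega_k\mu_k=\prod_{l>k}r_l$. Then
\begin{equation}\label{eq:wire}
\omega_k\mu_k>\omega_{k+1}\nu_{k+1}\quad(k<L),\qquad \omega_L\mu_L=1>\prod_kr_k>\omega_1\nu_1 .
\end{equation}
On a ring with these intensities each buyer would copy her predecessor, which the twist makes impossible. We now replace intensities by numbers of buyers.

Perturb and scale the $\omega_k$ to positive integers, keeping $\omega_k\mu_k>\omega_{k+1}\nu_{k+1}$ cyclically, and put $N=\prod_k\omega_k$. For $1\le k\le L$ take a layer $V_k$ of $p_k$-buyers, with
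\[
|V_1|=N\omega_2,\qquad |V_2|=N,\qquad |V_3|=N\omega_3,\qquad |V_k|=N^2\quad(k\ge4).
\]
Let $V_0$ be $V_L$ regarded as $p_0$-buyers. The number $N^2\omega_k$ is a multiple of $|V_{k-1}|$ and of $|V_k|$, and is at most their product. Hence there is a simple biregular bipartite graph with that many edges between the two layers. Place link $k$ with intensity $1$ on each edge.

A buyer in $V_k$ has predecessors and successors in the proportion $\omega_k:\omega_{k+1}$. So if $V_{k-1}$ is unanimous, she strictly prefers to copy its spin. The layer $V_2$ is completely joined to $V_1$ and $V_3$, so its buyers always have equal incentives. Give them a common constant term, small enough to preserve copying, such that their incentive is never zero. In a PNE, $V_2$ is then unanimous, with some spin $s$. It follows that $V_3,\dots,V_L$ have spin $s$, and hence that $V_0,V_1,V_2$ have spin $-s$. This is a contradiction.
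\end{proof}

Next we describe the stable families. Say that type $s$ influences type $t$ if some arc leads from a switch of $s$ to a switch of $t$. The strongly connected components of this relation are the \emph{blocks}. A section or link is \emph{within} a block if both of its distinguished members have types in it. A switch $p$ is \emph{sensitive} if $\mu(p,q)\ne0$ for some link within its block, and \emph{influential} if $\nu(p,q)\ne0$ for some such link. It is \emph{live} if it is both. Two real functions $\varphi,\psi$ are \emph{comonotone} if $\Delta_p\varphi\cdot\Delta_p\psi\ge0$ for all $p$.

\begin{definition}[Monotone Block]
A block is \textbf{monotone} if the orders of each of its types can be linearly ranked so that $\mu(p,q)\ge0$ for every link within it whose switches are both live and upward.
\end{definition}

When all switches are live, this is the usual condition of increasing differences.

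\begin{definition}[Indexed Potential]
A block $K$ has an \textbf{indexed potential} if its types can be divided into weighted types, each with a number $w_t>0$, and indexed types, each with comonotone $\varphi_t,\psi_t:\Gamma_t\to\reals$, so that the following holds. Put $\psi_t(\gamma)=\gamma$ for weighted types. For every $f\in\F$ and all fixed orders of its members outside $K$, there is a real function $P$ such that each member $i$ of type $t\in K$ has
\[
f_i\simeq\begin{cases}
w_t\,P\big(\psi(\gamma_i),\psi(\gamma_{-i})\big)&\text{if $t$ is weighted,}\\
P\big(\varphi(\gamma_i),\psi(\gamma_{-i})\big)&\text{if $t$ is indexed.}
\end{cases}
\]
Here $P$ has one argument for each member in $K$. The arguments of indexed members range over $\reals$, and $P$ is affine in each of them separately.
\end{definition}

With weighted types only, this is a weighted potential. An indexed buyer has an exposure $\varphi$ to the others and an impact $\psi$ on them. The two may differ, provided that they move together.

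We need three lemmas, proved in Appendix \ref{app:main}. The first says that live switches are connected and determine all links. The second is the reason that indices must be one-dimensional. The third replaces exposure by impact in a buyer's decision.

\begin{lemma}\label{lem:live}
Suppose there is an arc within block $K$.
\begin{enumerate}
\item[(i)] Fix a section within $K$ and coefficients $c_p$. If $\sum_pc_p\mu(p,q)=0$ for all live $q$, then this holds for all $q$. The same is true of $\nu$.
\item[(ii)] Every type in $K$ has a live switch. For live $p,q$ in $K$, some walk leads from $p$ to $q$ or to $-q$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:rigid}
Let $\Phi,\Psi$ map $\Gamma_t$ to a real vector space, with $\Delta_p\Psi$ a nonnegative multiple of $\Delta_p\Phi$ whenever $\Delta_p\Phi\ne0$. Let $p^0=(\gamma^0,\gamma^1)$ satisfy $\Delta_{p^0}\Psi=v\ne0$ and $\Delta_{p^0}\Phi=wv$ with $w>0$. Then either $\Phi-w\Psi$ is constant, or $\Phi=\Phi(\gamma^0)+\varphi v$ and $\Psi=\Psi(\gamma^0)+\psi v$ for comonotone real functions $\varphi,\psi$.
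\end{lemma}

\begin{lemma}\label{lem:index}
Given $g$ and comonotone $\varphi,\psi$ on $\Gamma_t$, there are a nonempty $B\subseteq\Gamma_t$ and $\tilde g:\psi(B)\to\reals$, computable in polynomial time from rational data, such that for all $Y\in\reals$,
\[
\argmax_{z\in\psi(B)}\big(\tilde g(z)+zY\big)=\psi\Big(B\cap\argmax_{\gamma\in\Gamma_t}\big(g(\gamma)+\varphi(\gamma)Y\big)\Big).
\]
\end{lemma}

\begin{theorem}\label{thm:main}
For any family $\F$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\F$ is stable.
\item[(b)] Every simple $\F$-market has a PNE.
\item[(c)] No arc has negative ratio, and every twisted walk has ratio at least $1$.
\item[(d)] Every block is monotone or has an indexed potential.
\end{enumerate}
When they hold, a PNE can be reached from any profile of any $\F$-market by a finite sequence of best responses, where moves between tied best responses are allowed.
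\end{theorem}
\begin{proof}
Clearly (a) implies (b), and (b) implies (c) by Proposition \ref{prop:bad}. We show that (c) implies (d), and then that (d) implies the last sentence, and hence (a). A block with no arc within it is monotone, so fix a block $K$ that has one. A walk between switches of $K$ stays in $K$, and its interior vertices are live.

\emph{If $K$ has no twisted walk, it is monotone:}
Fix a live $p_0$ in $K$, and let $U$ be the set of live switches of $K$ reachable from it. By Lemma \ref{lem:live}(ii), $U$ contains $q$ or $-q$ for each live $q$. It cannot contain both. Indeed, $q$ reaches $p_0$ or $-p_0$, so by mirroring one of $\pm q$ reaches $-p_0$, and this would complete a twisted walk. Every link with $p,q\in U$ has $\mu(p,q)\ge0$, since otherwise there is an arc $q\to-p$.

View the switches of type $t$ in $U$ as directed edges on $\Gamma_t$, and suppose that $p_1,\dots,p_m$ form a directed cycle. As $p_1$ is sensitive, Lemma \ref{lem:live}(i) gives a section and a $q\in U$ with $\mu(p_1,q)>0$. In that section $\sum_k\mu(p_k,q)$ telescopes to zero, although no term is negative. So there is no cycle, and some linear ranking of $\Gamma_t$ makes all these switches upward. The live upward switches are then exactly $U$.

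\emph{If $K$ has a twisted walk and (c) holds, it has an indexed potential:}
The ends of a twisted walk are live. By Lemma \ref{lem:live}(ii) and mirroring, the live switches of $K$ are therefore strongly connected. Every closed walk in $K$ has ratio at least $1$, since otherwise we could insert many copies of it into a twisted walk and violate (c). Each arc between live switches lies on a closed walk, so its ratio is positive. Exchanging the two members of its link gives a reverse arc of reciprocal ratio. Hence every closed walk has ratio exactly $1$.

For live $p$, let $w(p)>0$ be the common ratio of all walks from $p$ to a fixed live switch. Both $w(p)/w(-p)$ and its reciprocal are ratios of twisted walks, so $w(p)=w(-p)$. An arc $q\to p$ has ratio $w(q)/w(p)$. Any link with a nonzero value becomes an arc after reversing a switch or exchanging the members as needed, so
\begin{equation}\label{eq:balance}
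\frac{\mu(p,q)}{w(p)}=\frac{\nu(p,q)}{w(q)}\qquad\text{for all links within $K$ with $p,q$ live.}
\end{equation}

We next pass from switches to types. Fix $t\in K$. Define vectors $\Phi(\gamma),\Psi(\gamma)$, with one coordinate for each section within $K$ whose first member has type $t$ and each live switch $q$ of its second member, by
\[
\Phi(\gamma)=\big(\Delta_qf_i(\gamma,\cdot)\big),\qquad
\Psi(\gamma)=\big(\Delta_qf_j(\gamma,\cdot)/w(q)\big).
\]
By Lemma \ref{lem:live}(i), $p$ is sensitive exactly when $\Delta_p\Phi\ne0$, and influential exactly when $\Delta_p\Psi\ne0$. If $p$ is live, \eqref{eq:balance} gives $\Delta_p\Phi=w(p)\Delta_p\Psi$. So Lemma \ref{lem:rigid} applies to a live $p^0=(\gamma^0,\gamma^1)$ of type $t$, with $w_t=w(p^0)$.

If $\Phi-w_t\Psi$ is constant, call $t$ weighted. Each of its switches is then either live with $w(p)=w_t$, or neither sensitive nor influential. Otherwise call $t$ indexed, with the $\varphi,\psi$ of the lemma. These vanish at $\gamma^0$, and $\varphi(\gamma^1)=w_t$, $\psi(\gamma^1)=1$. In every section within $K$ whose first member has indexed type $t$,
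\begin{equation}\label{eq:factor}
\mu(p,q)=\frac{\Delta_p\varphi}{w_t}\,\mu(p^0,q),\qquad \nu(p,q)=\Delta_p\psi\cdot\nu(p^0,q).
\end{equation}
This holds for live $q$ by Lemma \ref{lem:rigid}, and therefore for all $q$ by Lemma \ref{lem:live}(i).

Now fix $f\in\F$ and the orders of its members outside $K$. Restrict each indexed member to her orders $\gamma^0,\gamma^1$, and write $w_i$ for the weight of $i$'s type. In the restricted game,
\[
\Delta_p\Delta_qf_i/w_i=\Delta_p\Delta_qf_j/w_j
\]
always holds: this is \eqref{eq:balance} if both switches are live, and otherwise both sides vanish. Equality of all cross differences is equivalent to the existence of an exact potential \cite[Corollary 2.9]{MS}. So there is a function $P$ on the restricted profiles such that each $f_i-w_iP$ is independent of $\gamma_i$. Identify $\gamma^0,\gamma^1$ with $0,1$, and extend $P$ affinely in each indexed argument.

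Let $\tilde f_i$ be the expression in the definition of an indexed potential, and let $d_i=f_i-\tilde f_i$. Take a switch $p$ available to $i$ in the restricted game. Then $\Delta_pd_i$ vanishes on the restricted profiles of the others. For each indexed $j\ne i$, it is an affine function of $\psi(\gamma_j)$ when the other orders are fixed. For $\Delta_pf_i$ this is the second identity of \eqref{eq:factor}, with $j$ as first member, and for $\Delta_p\tilde f_i$ it holds by construction. Releasing the indexed members one at a time, we see that $\Delta_pd_i$ vanishes everywhere. For weighted $i$ this covers all switches. For indexed $i$ it covers $p^0$. Both $f_i$ and $\tilde f_i$ satisfy the first identity of \eqref{eq:factor}, so $\Delta_p\Delta_qd_i=0$ for every switch $p$ of $i$ and $q$ of another member. In both cases $f_i\simeq\tilde f_i$. This proves (d).

\medskip
Assume (d) from now on, and fix a market and a profile. List the blocks so that influence between blocks goes forward. A buyer's best responses do not depend on orders in later blocks. It is thus enough to freeze all buyers outside one block $K$ and lead those in $K$ to mutual best responses.

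\emph{Equilibrium in a monotone block:}
Being equal or joined by an insensitive switch is an equivalence relation on $i$'s orders. Her preference within a class does not depend on the other buyers in $K$. Let $B_i$ contain one best order from each class. Then $B_i$ always contains a best response, and we let $R_i$ be the highest one.

All switches in $B_i$ are sensitive. Call two orders of $B_i$ \emph{similar} if they are equal or their switch is not influential. This is also an equivalence relation, and moving to a similar order changes no best responses in $K$. Its classes are intervals of $B_i$. To see this, let $\gamma<\gamma'<\gamma''$ with $\gamma'$ similar to neither of the others. Both $(\gamma,\gamma')$ and $(\gamma',\gamma'')$ are live and upward. By Lemma \ref{lem:live}(i), the first has a positive effect on some live upward switch in some section. The effect of the second is nonnegative there, so $(\gamma,\gamma'')$ is influential.

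Write $[\gamma]$ for the similarity class of $\gamma$. Suppose $j$ moves to a higher class of $B_j$, which is a live upward switch. Then $i$'s benefit from any switch to a higher class of $B_i$ weakly increases, so $[R_i]$ cannot fall. Now move every buyer once to $R_i$, so that all orders lie in the sets $B_i$. While some buyer has $[R_i]<[\gamma_i]$, move her to $R_i$. Then, while some buyer has $[R_i]>[\gamma_i]$, move her to $R_i$. The second phase preserves $[R_i]\ge[\gamma_i]$ for all $i$, so it ends with equality for all $i$. One last move of each buyer to $R_i$ changes no class and gives mutual best responses. The number of moves is $O(\sum_i|B_i|)$.

\emph{Equilibrium under an indexed potential:}
Let $P$ be the sum of the functions of all interactions, multiplied by their intensities. Absorb into $g_i$ the terms that depend on $\gamma_i$ alone. An indexed buyer then maximizes $g_i(\gamma)+\varphi(\gamma)Y_i$, where $Y_i$ is the slope of $P$ in her argument at $\psi(\gamma_{-i})$. Take $B_i,\tilde g_i$ from Lemma \ref{lem:index}, and move her to a best response in $B_i$. On profiles with all indexed buyers in their sets $B_i$, define
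\[
\Pi(S)=P(\psi(S))+\sum_{i\text{ weighted}}g_i(\gamma_i)/w_i+\sum_{i\text{ indexed}}\tilde g_i(\psi(\gamma_i)).
\]
While some buyer can increase $\Pi$, move her to an order that maximizes it. For a weighted buyer this is a best response, and for an indexed buyer it can be chosen to be one by Lemma \ref{lem:index}. When this stops, all weighted buyers are best responding. By the lemma, each indexed buyer has a best response with her current value of $\psi$. Moving her there changes no best responses in $K$.
\end{proof}

The theorem is easiest to read when one symmetric game is played on every edge.

\begin{cor}\label{cor:one}
Let $A$ be the payoff matrix of a symmetric two-player game in which no two rows, and no two columns, differ by a constant. Playing $A$ on the edges of a graph yields a PNE for all graphs and gains if and only if (i) $A$ is supermodular under some ranking of the actions, or (ii) $A\simeq A'$ for a symmetric $A'$, or (iii) $A\simeq-\varphi\psi^{\top}$ for comonotone vectors $\varphi,\psi$.
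\end{cor}
\begin{proof}
There is one type, and all switches are live. So the block is monotone exactly in case (i). A potential with a weighted type means $A\simeq A^\top$, which is (ii). With an indexed type it means $A\simeq\kappa\varphi\psi^\top$ for some real $\kappa$. This gives (i) if $\kappa\ge0$ and (iii) otherwise.
\end{proof}

No case is redundant. With $\varphi=(0,1,2)$ and $\psi=(0,1,3)$, the matrices $\varphi\psi^\top$, $-I$ and $-\varphi\psi^\top$ satisfy only (i), only (ii) and only (iii), respectively.

\section{Computing an Equilibrium}\label{sec:complexity}
The influence graph also determines the computational difficulty. For one case we need to know that a single twisted walk, however long, makes local search hard. Fix $L\ge1$. Give each of a set of Boolean variables a \emph{phase} in $\mathbb Z_{2L}$, and give the complement $1-x$ the phase of $x$ plus $L$. An \emph{$L$-function} is a rational affine function plus a sum of terms $J\ell\ell'$, where $J$ is rational and $\ell,\ell'$ are literals of distinct variables. The two phases must differ by $\pm1$ if $J>0$, and by $\pm(L+1)$ if $J<0$. The next lemma is proved in Appendix \ref{app:pls}.

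\begin{lemma}\label{lem:pls}
For each fixed $L$, finding a local maximum of an $L$-function under single flips is PLS-hard.
\end{lemma}

\begin{theorem}\label{thm:tri}
Fix a finite family $\F$ with rational payoffs, and consider $\F$-markets with rational gains and intensities written in binary. Exactly one of the following holds.
\begin{enumerate}
\item There is no twisted walk. A PNE always exists and can be found in polynomial time.
\item $\F$ is stable and has a twisted walk. Finding a PNE is PLS-complete.
\item $\F$ is not stable. Deciding whether a PNE exists is NP-complete.
\end{enumerate}
The case can be determined in time polynomial in the size of the payoff tables of $\F$.
\end{theorem}
\begin{proof}
\emph{Case 1:} Blocks without a twisted walk were shown to be monotone without using (c). The procedure for monotone blocks takes polynomial time.

\emph{Case 2:} Each block is solved either in polynomial time or by finding a local maximum of $\Pi$, whose data are rational by construction. PLS is closed under polynomial-time Turing reductions \cite{BJ}, which gives membership. For hardness, take a twisted walk $p_0\to\dots\to p_L$ and put $p_{r+L}=-p_r$. Represent a variable of phase $r$ by a $p_r$-buyer. By \eqref{eq:balance}, placing the link $p_r\to p_{r+1}$ adds to each of the two incentives the buyer's weight times the derivative of $Jss'$ in her spin. The intensity can be chosen to give any $J>0$. Complementing one literal gives any $J<0$ between phases $r$ and $r+L+1$, and the gains supply linear terms. Thus each $L$-function is the weighted potential of a market whose equilibria are its local maxima, and Lemma \ref{lem:pls} applies.

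\emph{Case 3:} Membership in NP is clear. By Theorem \ref{thm:main}, condition (c) fails.

Suppose first that some link has $\mu>0>\nu$. Given triples of Boolean variables, it is NP-complete to decide whether some assignment makes exactly one variable true in each triple \cite[LO4]{GJ}. Use a $q$-buyer $x_v\in\{0,1\}$ for each variable, and two $p$-buyers $y_c,y'_c\in\{0,1\}$ for each triple $c$, each linked to its three variables. Put
\[
d_c=\sum_{v\in c}x_v-1,\qquad z_c=y_c+y_c'-1,\qquad Z_v=\sum_{c\ni v}z_c .
\]
Choose gains so that the benefit of playing $1$ is $\mu d_c$ for $y_c,y_c'$ and $\nu Z_v$ for $x_v$. If all $d_c=0$, then $y_c=1$, $y_c'=0$ makes all these buyers indifferent. Conversely, a PNE has $z_cd_c=|d_c|$ and $(x_v-\frac13)Z_v\le0$. Hence $\sum_c|d_c|=\sum_v(x_v-\frac13)Z_v\le0$, and all $d_c=0$.

Otherwise all ratios are nonnegative and some twisted walk has ratio below $1$. A \emph{kernel} of a digraph is a set that contains a vertex exactly when it contains none of its in-neighbors. Deciding its existence is NP-complete \cite[GT57]{GJ}. Given a digraph on $n$ vertices, choose rational $r_k$ as in \eqref{eq:wire}, and repeat the walk $O(\log n)$ times so that it stays twisted, $L\ge2$ and $\prod_kr_k<1/n$. Represent each vertex $v$ by a $p_0$-buyer with spin $s_v$. For each edge $(u,v)$, lay a copy of the walk from $u$ to $v$ with fresh interior buyers and the intensities of \eqref{eq:wire}. Here $v$ acts as a $p_L$-buyer with spin $-s_v$. The interior buyers all best respond exactly when they all copy $s_u$. The copy then adds $-s_u$ to the incentive of $v$, and changes that of $u$ by less than $1/n$. With a suitable constant term, the incentive of $v$ differs by less than $1$ from $1-\sum_{(u,v)}(1+s_u)$. Thus $v$ strictly prefers $+1$ if all in-neighbors play $-1$, and strictly prefers $-1$ otherwise. Equilibria therefore correspond to kernels.

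\emph{Recognition:} The influence graph has polynomial size, and twisted walks are found by graph search. Condition (c) holds exactly when no ratio is negative and, in each block with a twisted walk, \eqref{eq:balance} has a positive solution with $w(p)=w(-p)$. Necessity was shown above, and sufficiency follows by telescoping. To test this, propagate $w$ along a spanning tree of the live switches and check the remaining equations.
\end{proof}

\section{The Space of Transaction Costs}\label{sec:costs}
We return to the joint externality model of \cite{HC}. All buyers choose from the set $\Gamma$ of subsets of $k\ge2$ sellers. Buyer $i$ suffers $e_{ij}(\gamma_i,\gamma_j)\ge0$ from buyer $j$, and the platform knows these tables exactly. The total externality of the pair is $c_{ij}(\gamma_i,\gamma_j)=e_{ij}(\gamma_i,\gamma_j)+e_{ji}(\gamma_j,\gamma_i)$.

\begin{definition}[Bilateral Rule]
A \textbf{bilateral rule} has each buyer $i$ pay each buyer $j$ an amount $\tau_{ij}(\gamma_i,\gamma_j)=-\tau_{ji}(\gamma_j,\gamma_i)$. The table $\tau_{ij}$ is an arbitrary function of the two types and the tables $e_{ij},e_{ji}$, and is zero when both tables are zero. The \textbf{burden} of $i$ is $\beta_{ij}=e_{ij}+\tau_{ij}$, and her utility is $g_i-\sum_{j\ne i}\beta_{ij}$. The rule is stable if a PNE exists for every set of typed buyers, all real gains and all nonnegative externalities.
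\end{definition}

Such rules are revenue-neutral. We assume neither linearity nor continuity in the tables, which is possible because Theorem \ref{thm:main} needs only simple markets.

\begin{theorem}\label{thm:rules}
A bilateral rule is stable if and only if the types can be arranged in ordered tiers and given weights $w_t>0$ so that, for all externalities and all buyers $i,j$ of types $s,t$,
\[
\beta_{ij}\simeq\theta_{st}\,c_{ij},\qquad
\theta_{st}=\begin{cases}
w_s/(w_s+w_t)&\text{if $s$ and $t$ share a tier,}\\
1&\text{if $s$ is in a later tier than $t$,}\\
0&\text{if $s$ is in an earlier tier than $t$.}
\end{cases}
\]
\end{theorem}
\begin{proof}
Let $\F$ consist of all games $(-\beta_{ij},-\beta_{ji})$ that the rule produces. The markets under the rule are exactly the simple $\F$-markets, so the rule is stable exactly when (d) of Theorem \ref{thm:main} holds. For a rule of the stated form, the blocks are the tiers. Each has an indexed potential with weighted types only, given by $P=-c_{ij}/(w_s+w_t)$ for pairs inside the tier and $P=0$ for other pairs.

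Conversely, suppose (d) holds. Each link has $\mu+\nu=-\Delta_p\Delta_qc_{ij}$, which can be given either sign for any types and switches. So every type influences itself, and of any two types at least one influences the other. The blocks are therefore linearly ordered, and we take them as the tiers. If $s$ is in an earlier tier than $t$, then $\beta_{ij}$ has no nonzero cross difference. Thus $\beta_{ij}\simeq0$ and $\beta_{ji}\simeq c_{ji}$.

No block is monotone, since each live switch $p$ has a link to itself with $\mu+\nu<0$. So each block has an indexed potential. If $t$ were indexed, every total externality between two buyers of type $t$ would satisfy $c_{ij}\simeq\kappa(\varphi_t\psi_t^\top+\psi_t\varphi_t^\top)$ for some $\kappa$. This is impossible, because the nonnegative tables span a space of dimension $(|\Gamma|-1)^2>1$ modulo $\simeq$. So all types are weighted. Within a tier, $\beta_{ij}\simeq-w_sP$ and $c_{ij}\simeq-(w_s+w_t)P$, as required.
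\end{proof}

With a single type, each buyer must bear half of the pair's total externality, up to separable terms. The cost of \cite{HC} is $\tau_{ij}=\alpha(e_{ji}-e_{ij})$, which has this form exactly when $\alpha=1/2$. The separable terms are still free, and one might hope to use them to improve welfare. In the worst case they do not help.

Following \cite{HC}, welfare $sw$ is the sum of utilities. The \emph{welfare regret at equilibrium} (WRaE) is the optimal welfare minus that of the best PNE. A market is \emph{normalized} if gains lie in $[-1,1]$, $g_i(\emptyset)=0$, and each buyer causes a total externality of at most $1$.

\begin{theorem}\label{thm:welfare}
For every stable bilateral rule, the supremum of WRaE over normalized markets with $n$ buyers is at least $\lfloor n/2\rfloor$. For the rule of \cite{HC} with $\alpha=1/2$, it is at most $n/2$.
\end{theorem}
\begin{proof}
\emph{Upper bound:} This bound is from \cite{HC}, and we include a short argument. Let $C(S)\in[0,n]$ be the total externality. Then $sw+C/2$ is an exact potential. Its maximizer $S^q$ is a PNE, and $sw(S)\le sw(S^q)+C(S^q)/2$ for every $S$.

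\emph{Lower bound:} Take two buyers of one type and two distinct nonempty orders $\gamma^a,\gamma^b$. Let $e_{12}=e_{21}=e$, where $e=0$ if one buyer chooses $\gamma^a$ and the other $\gamma^b$, and $e=1$ otherwise. Both buyers have the same burden table. By Theorem \ref{thm:rules}, it has the form $e(\gamma,\gamma')+x(\gamma)+y(\gamma')$. Name the two orders so that $x(\gamma^a)\le x(\gamma^b)$. Give both buyers gain $1$ for $\gamma^a$, gain $-\varepsilon$ for $\gamma^b$, and gain $0$ otherwise.

Then $\gamma^a$ strictly dominates $\gamma^b$. So every PNE has $e=1$ and welfare at most $0$, while $(\gamma^a,\gamma^b)$ has welfare $1-\varepsilon$. Take $\lfloor n/2\rfloor$ disjoint such pairs, add an isolated buyer if $n$ is odd, and let $\varepsilon\to0$.
\end{proof}

\section{Discussion}
For additive interactions with finite action sets, a guarantee of pure equilibrium over all networks and gains always comes from complements, potentials and scalar aggregation, arranged in a hierarchy. The same graph that detects this structure determines the complexity of the equilibrium problem. For a platform, it reduces the choice of a stable bilateral rule to tiers, weights and separable terms.

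The restrictions in these results matter. A fixed network can have an equilibrium for other reasons, and it would be useful to have a classification for restricted classes of networks or gains. Theorem \ref{thm:welfare} also depends on transfers being bilateral. With $n\ge3$, the platform can charge each buyer the externality she causes and share each pair's payments equally among the other $n-2$ buyers. This is a balanced Groves-type scheme \cite{Gro}, and it makes the optimum a PNE. Lastly, Theorem \ref{thm:main} supplies best-response paths when buyers know their utilities. How quickly buyers with only bandit feedback can approach equilibrium in each stable family remains open.

\appendix
\section{Section \ref{sec:main} Proofs}\label{app:main}

\subsection{Proof of Lemma \ref{lem:live}}
\begin{proof}
Any two nonconstant functions on a set change together along some switch. Indeed, the switches along which the first one changes form a connected graph on the whole set.

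Each type $t\in K$ has an incoming and an outgoing arc within $K$. An incoming arc from $x$ gives a nonconstant function $\gamma\mapsto\Delta_xf_i(\gamma,\cdot)$ on $\Gamma_t$. If it changes along $z$, there is an arc from $x$ to one of $\pm z$, so $z$ is sensitive. Likewise, an outgoing arc to $y$ gives a nonconstant function on $\Gamma_t$. If it changes along $z$, there is an arc from $z$ to one of $\pm y$, so $z$ is influential. Applying the first observation to these two functions gives:
\begin{quote}
$(*)$ If $x$ has an arc to a switch of type $t$, and $y$ has an arc from one, then $x\to z\to\pm y$ for some $z$ of type $t$ and some sign.
\end{quote}
Taking $x,y$ in $K$ shows that $t$ has a live switch.

For (i), write $\sum_pc_p\mu(p,q)=\Delta_qh$, where $h$ is a function of the second member's order. Each switch along which $h$ changes is influential. If $h$ were nonconstant, it would change along some sensitive switch, which would then be live. So $h$ is constant. For $\nu$, exchange the words sensitive and influential.

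For the rest of (ii), let $p$ have an arc to type $t_1\in K$ and let $q$ have one from type $t_m\in K$. Join these by a path $t_1,\dots,t_m$ of types in $K$. For $k<m$, let $y_k$ be a switch of type $t_{k+1}$ with an arc from type $t_k$, and let $y_m=q$. Starting from $z_0=p$, use $(*)$ repeatedly to find $z_k$ of type $t_k$ with $z_{k-1}\to z_k\to\pm y_k$. This gives a walk $p\to z_1\to\dots\to z_m\to\pm q$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:rigid}}
\begin{proof}
Translate so that $\Phi(\gamma^0)=\Psi(\gamma^0)=0$, and put $E=\Phi-w\Psi$. Then $E(\gamma^0)=E(\gamma^1)=0$, and $\Delta_pE$ is a multiple of $\Delta_p\Phi$ whenever the latter is nonzero.

Suppose some $\Phi(\gamma^2)$ is not a multiple of $v$. Then $E(\gamma^2)$ is a multiple of each of the independent vectors $\Phi(\gamma^2)$ and $\Phi(\gamma^2)-wv$, so it is zero. For any $\gamma$, two of the three vectors $\Phi(\gamma)-\Phi(\gamma^l)$, $l=0,1,2$, are independent. As $E(\gamma)$ is a multiple of both, it is zero too.

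Otherwise $\Phi$ takes values in $\reals v$. Each $\Phi(\gamma)$ differs from $\Phi(\gamma^0)$ or from $\Phi(\gamma^1)$, so $E(\gamma)$, and hence $\Psi(\gamma)$, lies in $\reals v$. The coefficients $\varphi,\psi$ are comonotone by hypothesis.
\end{proof}

\subsection{Proof of Lemma \ref{lem:index}}
\begin{proof}
Let $B$ contain one order for each linear piece of the convex function $Y\mapsto\max_\gamma(g(\gamma)+\varphi(\gamma)Y)$. Each is optimal exactly on the closed interval of its piece. From left to right, $\varphi$ strictly increases along $B$, so $\psi$ weakly increases. Let $z_0<\dots<z_m$ be the values of $\psi$ on $B$. Merging pieces with equal $\psi$ gives breakpoints $-\infty=Y_0<Y_1<\dots<Y_{m+1}=\infty$ such that $z_l$ belongs to the right-hand side exactly when $Y_l\le Y\le Y_{l+1}$.

Set $\tilde g(z_0)=0$ and $\tilde g(z_l)=\tilde g(z_{l-1})-(z_l-z_{l-1})Y_l$. Passing from $z_{l-1}$ to $z_l$ changes $\tilde g(z)+zY$ by $(z_l-z_{l-1})(Y-Y_l)$. So $z_l$ is a maximizer on the same interval.
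\end{proof}

\section{Section \ref{sec:complexity} Proofs}\label{app:pls}

\subsection{Proof of Lemma \ref{lem:pls}}
\begin{proof}
We reduce from local max-cut, which is PLS-complete \cite{SY}. The input is a set of symmetric nonnegative integer weights $c_{uv}$ on vertices $1,\dots,n$, with total $C\ge1$. The task is to find spins $\sigma_v=\pm1$ with $\sigma_vy_v\le0$ for all $v$, where $y_v=\sum_{u\ne v}c_{uv}\sigma_u$. We represent each vertex by a chain of variables that flips one entry at a time, and add a penalty that stops two chains from getting stuck halfway.

\emph{Chains:}
Each vertex has two \emph{arms} of variables, $a_1,\dots,a_{3L+1}$ and $b_1,\dots,b_{4L}$. The subscript is the \emph{depth}, and it is also the phase modulo $2L$. The \emph{chain} of the vertex is the sequence of $M=7L+1$ literals
\[
(x_1,\dots,x_M)=(a_1,\dots,a_{3L+1},\,1-b_{4L},\dots,1-b_1).
\]
Consecutive entries have phases that differ by $\pm1$. Entries of depth at least $L+2$ form the \emph{core}, and the others are \emph{shallow}. Each residue modulo $2L$ occurs once or twice as a depth in each arm, and also in the core of each arm. Superscripts name the vertex, and $s^v_k=2x^v_k-1$.

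\emph{The function:}
Write $k\sim l$ if the phases of chain entries $k$ and $l$ differ by $\pm(L+1)$. Let $\delta=1/(4MC)$. Put $\epsilon_k=1$ for core entries and $\epsilon_k=\delta$ for shallow ones. Put $\epsilon_{kl}=1$, $\delta$ or $0$ according as two, one or none of $k,l$ are in the core.

For $r\in\mathbb Z_{2L}$, let $F_v(r)$ be the average of the $a^v_d$ with $d\equiv r$, plus the average of the $b^v_d$ with $d\equiv r$, minus $1$. Define $G_v(r)$ in the same way from the core depths $d\equiv r+L+1$. Let $H=H_0-K_1H_1-K_2H_2$, where
\begin{gather*}
H_0=-\sum_{u<v}c_{uv}\sum_{k\sim l}\epsilon_{kl}s^u_ks^v_l+\frac12\sum_{v,k}\epsilon_ks^v_k,\\
H_1=\sum_{u<v}\sum_rF_u(r)G_v(r),\qquad
H_2=\sum_v\sum_{k<M}(M-k)(1-x^v_k)x^v_{k+1}.
\end{gather*}
Choose $K_1$ so that $K_1/4$ exceeds the effect of any flip on $H_0$. Then choose $K_2$ larger than the effect of any flip on $H_0-K_1H_1$. Expanding the products shows that $H$ is an $L$-function of polynomial size. Consider any local maximum of $H$.

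\emph{Every chain is nonincreasing:}
If $x_k=0$ and $x_{k+1}=1$, setting $x_{k+1}=0$ lowers $H_2$ by at least $1$, and so increases $H$. It follows that one arm of each vertex $v$ is all ones, while the other has ones exactly up to some depth $D(v)\ge0$. If both arms are all ones, we take the second arm to be $a$. Turning off the second arm's variable of depth $D(v)\ge1$ keeps the chain nonincreasing, and we call this a \emph{retreat}.

All $F_v(r)$ and $G_v(r)$ are nonnegative, before and after a retreat, and a retreat increases none of them. We have $F_v(d)\ge\frac12$ for $1\le d\le D(v)$, and $G_v(d)\ge\frac12$ for $1\le d\le D(v)-L-1$. If $D(v)=0$, then $F_v$ vanishes. If $D(v)\le L+1$, then $G_v$ vanishes and all core entries of the chain have a common spin $\sigma_v$.

\emph{No pair $u<v$ has $D(u)\ge1$ and $D(v)\ge L+2$:}
Otherwise let $d=\min(D(u),D(v)-L-1)$, and let a vertex attaining the minimum retreat. This lowers $F_u(d)G_v(d)$ by at least $\frac14$ and raises no term of $H_1$. So it increases $H$.

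\emph{Reading off the cut:}
Call $v$ \emph{free} if $D(u)=0$ for all $u<v$ and $D(u)\le L+1$ for all $u>v$. For free $v$, the terms of $H_1$ involving $v$ vanish whatever its chain is, and $y_v$ is defined. Let $n_k\ge1$ be the number of core positions $l\sim k$. The coefficient of $s^v_k$ in $H_0$ is $\delta(\frac12-n_ky_v)$ if $k$ is shallow. If $k$ is in the core, it is within $\delta MC=\frac14$ of $\frac12-n_ky_v$. As $y_v$ is an integer, all these coefficients are positive if $y_v\le0$, and all are negative otherwise. The boundary between ones and zeros can move by one entry without changing $H_2$. So the chain of a free vertex is all ones if $y_v\le0$, and all zeros otherwise. In particular, $D(v)=0$ and $\sigma_vy_v\le0$.

A vertex with $D(v)\ge L+2$ would be free by the previous step, which is a contradiction. So $D(v)\le L+1$ for all $v$. By induction, $1,2,\dots,n$ are all free, and $\sigma$ is a local max-cut.
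\end{proof}

\end{document}
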